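# A Short Proof of Linear Convergence for Joint Sparse Regression and Precision Matrix Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Chen and Gu (2016) says that gradient descent with hard thresholding converges linearly to a sparse coefficient matrix and a sparse precision matrix, up to statistical error. We give a short proof, including the initialization, whose only outside inputs are Bernstein's inequality and the covering number of a sphere. The statement also needs a repair. Its printed hypotheses allow at most two predictors, and its probability bound is then negative, so it is true but empty. We show this, and we prove the same error bound for a consistent choice of parameters, under a weaker design assumption, with or without resampling.

## 1 Introduction

Multivariate regression explains a vector of responses $y\in\mathbb R^m$ by a vector of predictors $x\in\mathbb R^d$ through the model
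$$y=W^{*\top}x+\epsilon,\qquad \epsilon\sim N(0,\Sigma^*)\ \text{ independent of }x. \tag{1.1}$$
The unknowns are $W^*\in\mathbb R^{d\times m}$ and the precision matrix $\Omega^*=\Sigma^{*-1}$, which have $s_1^*$ and $s_2^*$ nonzero entries. Stack $N$ independent observations as the rows of $X$ and $Y=XW^*+E$. Up to constants, the negative log-likelihood is
$$f(W,\Omega)=-\log\det\Omega+\langle S(W),\Omega\rangle,\qquad S(W)=\frac1N(Y-XW)^\top(Y-XW). \tag{1.2}$$
Chen and Gu (2016) minimize this nonconvex loss by thresholded gradient steps, starting from the Lasso and the graphical Lasso. Their Theorem 4.3, which we call *the 2016 theorem*, bounds the error by a geometrically decaying term plus a statistical term.

Our proof of this bound rests on two observations. First, the identity $\Sigma^*-\Omega^{-1}=\Sigma^*(\Omega-\Omega^*)\Omega^{-1}$ gives the two gradient steps the same shape. Each sends the current error $U$ to $U-\eta AUB$ plus a small remainder, with $A$ and $B$ positive definite, so contraction can be read off from eigenvalues. Second, a single norm suffices to measure the noise in the Lasso, in the graphical Lasso and in every iteration. Once three random matrices are bounded, the whole argument is deterministic.

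The 2016 theorem exactly as printed is proved in Proposition 4.4, which shows that it is vacuous. The substantive result is therefore our Theorem 4.3. It frees the radius in the 2016 theorem and corrects the second step size and the contraction factor. Remark 4.5 compares the two statements.

Section 2 discusses earlier proofs and Section 3 recalls the algorithm. Sections 4 and 5 state and prove the results, and Section 6 concludes. The three lemmas are proved in Appendix A.

**Notation.** We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The norms $\|A\|_2$, $\|A\|_F$ and $\|A\|_1$ are the spectral, Frobenius and entrywise $\ell_1$ norms, and $\|A\|_{1,\mathrm{off}}$ omits the diagonal. For a set $J$ of positions, $A_J$ agrees with $A$ on $J$ and vanishes elsewhere.

## 2 Related Work

Chen and Gu (2016) compare each iterate with an auxiliary population update and use fresh data at every step. Their proof has ten main lemmas. It imports a truncation lemma, a convergence theorem for strongly convex functions, and separate error bounds for the Lasso and the graphical Lasso. We keep their induction on the larger of the two errors. The later version of Chen et al. (2018) works with two-sided eigenvalue bounds on the design. It still resamples, and it also bounds the row sums of $\Omega^*$ (see Remark 1 of Lv et al., 2021).

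The closest work is Lv et al. (2021), who removed the resampling. They also take the radius to be a function of the spectral bounds, as we do. Their proof treats Gaussian designs and develops two deviation inequalities from generic chaining and the Hanson–Wright inequality. They initialize with $\ell_0$-constrained least squares and a matrix inversion, for which their guarantee requires $n\gtrsim m^2$. Their error bound is finer than ours in its logarithms and in its dependence on the eigenvalues. Our proof needs one union bound in place of chaining, and it covers the original convex initialization.

The individual tools below are known.

- The two norms of Section 5 are the $k$-support norm and its dual (Argyriou et al., 2012). We compare them with $\ell_1$ by the block decomposition of Candès et al. (2006).
- Lemma 5.1 uses the net argument over sparse vectors, as in Baraniuk et al. (2008).
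- Lemma 5.2 is a form of the basic inequality for $\ell_1$ penalties (Bickel et al., 2009; Loh and Wainwright, 2013). Sun and Zhang (2012) also measure the noise of the Lasso in a sparse $\ell_2$ norm.
- Lemma 5.3 is Lemma 1 of Jain et al. (2014) followed by the triangle inequality. See Shen and Li (2016) for a sharp version.
- Contraction of gradient steps for the log-determinant loss was used by Guillot et al. (2012).

## 3 The Algorithm

Let $\mathrm{HT}_s$ keep the $s$ entries of largest magnitude and set the rest to zero. For the precision matrix, ties must respect symmetry. We rank the entries $(j,k)$ and $(k,j)$ consecutively, and keep both if the cut falls between them. Thus at most $s+1$ entries survive.

Split the $n$ observations into $K$ batches of size $N=n/K$.

> **Algorithm 1** (thresholded gradient descent). Set $W^{(0)}=\mathrm{HT}_{s_1}(W^{\rm init})$ and $\Omega^{(0)}=\mathrm{HT}_{s_2}(\Omega^{\rm init})$. For $t=0,1,\dots$, form $f$ from any one batch and put
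> $$W^{(t+1)}=\mathrm{HT}_{s_1}\big(W^{(t)}-\eta_1\nabla_Wf(W^{(t)},\Omega^{(t)})\big),$$
> $$\Omega^{(t+1)}=\mathrm{HT}_{s_2}\big(\Omega^{(t)}-\eta_2\nabla_\Omega f(W^{(t)},\Omega^{(t)})\big).$$

> **Algorithm 2** (initialization). Using all $n$ observations, take
> $$W^{\rm init}\in\arg\min_W\ \tfrac1{2n}\|Y-XW\|_F^2+\lambda_1\|W\|_1,$$
> $$\Omega^{\rm init}\in\arg\min_{\Omega\succ0}\ f(W^{\rm init},\Omega)+\lambda_2\|\Omega\|_{1,\rm off}.$$

The 2016 theorem concerns $T$ iterations with a new batch in each, so $K=T$. The choice $K=1$ is the algorithm without resampling.

The minimizer $\Omega^{\rm init}$ exists whenever $\lambda_2>0$ and $S=S(W^{\rm init})$ has a positive diagonal. Indeed, for small $a>0$ the objective is at least $-\log\det\Omega+\langle(1-a)S+a\operatorname{diag}S,\Omega\rangle$. The matrix paired with $\Omega$ here is positive definite, so the sublevel sets are compact.

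## 4 Main Theory

We make one assumption on the noise and one on the design.

**Assumption 4.1.** The eigenvalues of $\Sigma^*$, and hence those of $\Omega^*$, lie in $[1/\nu,\nu]$.

**Assumption 4.2.** The matrix $\Sigma_X=\mathbb E\,xx^\top$ satisfies $\Sigma_X\succeq I/\tau$, and $\mathbb E\exp(\langle v,x\rangle^2)\le e$ for every unit vector $v$.

Jensen's inequality gives $\Sigma_X\preceq I$. Chen and Gu assume $\|x\|_2\le1$, which implies our moment condition. The weaker condition also admits $x\sim N(0,I/3)$, with $\tau=3$ in every dimension.

**Theorem 4.3.** *There is an absolute constant $C$ for which the following holds under Assumptions 4.1 and 4.2. Fix*
$$0<R<\min\Big\{\frac2{\nu\tau},\frac1{\nu^2}\Big\},\qquad 0<\eta_1\le\frac{2\nu\tau}{2\nu^2\tau+1},\qquad 0<\eta_2\le\frac1{2\nu^2},$$
*and define*
$$\rho=\max\Big\{1-\eta_1\Big(\frac1{\nu\tau}-\frac R2\Big),\ 1-\eta_2\Big(\frac1{2\nu^2}-\frac R2\Big)\Big\}\in\Big(\frac34,1\Big),$$
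$$\xi=\max\{s_1\log(2dm),\ s_2\log(2m)\},\qquad \alpha=C\sqrt{\frac{\xi}{n/K}}.$$
*Suppose that the positive integers $s_1,s_2$ and the sample size satisfy*
$$s_i\ge\frac{16\,s_i^*}{(1/\rho-1)^2}\quad(i=1,2),\qquad \alpha\le(1-\sqrt\rho)\frac R4. \tag{4.1}$$
*In Algorithm 2 take $\lambda_i=\beta\sqrt{2/s_i}$, with any $\beta$ in the nonempty range*
$$\frac{\nu\alpha}{100}\le\beta\le\frac{R}{400\max\{\tau,\nu^2\}}. \tag{4.2}$$
*Then, with probability at least $1-K/(2dm)$, for all $t\ge0$ the matrix $\Omega^{(t)}$ is positive definite and*
$$\max\big\{\|W^{(t)}-W^*\|_F,\ \|\Omega^{(t)}-\Omega^*\|_F\big\}\le\frac R4\,\rho^{t/2}+\frac{\alpha}{1-\sqrt\rho}. \tag{4.3}$$
*On the same event, this holds for every initial pair whose two Frobenius errors are at most $R/16$ and whose $\Omega^{\rm init}$ is symmetric.*

The 2016 theorem asserts (4.3) for $K=T$ and $t\le T$, with probability at least $1-3T/d-4T^2/n^2$. Its hypotheses include Assumption 4.1, the bounds $\|x\|_2\le1$ and $\Sigma_X\succeq I/\tau$, and (4.1). It has the same bound on $\eta_1$, but its other parameters are
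$$R=\max\{\|W^*\|_F,\|\Omega^*\|_F\},\qquad \eta_2\le\frac{1568R^2}{2401R^4+256},$$
$$\rho=\max\Big\{\frac{2\nu^2\tau+R\nu\tau-1}{2\nu^2\tau+1},\ \frac{2401R^4+392R^3-1}{2401R^4+1}\Big\}, \tag{4.4}$$
$$\alpha=\max\Big\{CR\sqrt{\frac{s_1^*\log(dm)}{n/T}},\ \frac{C'\nu}R\sqrt{\frac{s_2^*\log m}{n/T}}\Big\}. \tag{4.5}$$

**Proposition 4.4.** *The hypotheses of the 2016 theorem imply $d\sqrt m\le2$. Consequently that theorem holds as printed.*

*Proof.* Since $\alpha\ge0$, condition (4.1) forces $\rho\le1$, and (4.4) then gives $R\nu\tau\le2$. On the other hand,
$$d/\tau\le\operatorname{tr}\Sigma_X=\mathbb E\|x\|_2^2\le1,\qquad R\ge\|\Omega^*\|_F\ge\sqrt m/\nu.$$
Hence $d\sqrt m\le R\nu\tau\le2$. In particular $1-3T/d<0$, so the asserted probability bound holds. ∎

Rescaling the data cannot help, because this argument applies to every distribution that satisfies the assumptions.

**Remark 4.5** (comparison of the statements).

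1. *Radius.* In Theorem 4.3, $R$ is free, and the norms of $W^*$ and $\Omega^*$ play no role. This removes the obstruction above.
2. *Steps and contraction.* At the largest $\eta_1$, the first entry of our $\rho$ equals the first entry of (4.4). The second entry of (4.4) must be replaced, since it tends to $-1$ as $R\to0$ while the permitted step tends to $0$. A contraction factor also has to depend on the steps actually taken. The order $\nu^{-2}$ for $\eta_2$ is forced, because the derivative of the $\Omega$-step at $\Omega^*$ is $U\mapsto U-\eta_2\Sigma^*U\Sigma^*$.
3. *Statistical error.* Chen and Gu take $s_i\le c\,s_i^*$ for a constant $c$, both in their Remark 4.4 and in deriving their (5.18). Assume this, together with $m\ge2$ and $\|x\|_2\le1$. Then $d\le\tau<2/R$, $s_1^*\le dm\le ds_2^*$ and $\log(2dm)\le2d\log m$, so $\xi\le8c\,s_2^*(\log m)/R^2$. Our $\alpha$ is therefore at most (4.5), for a suitable $C'$.
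4. *Remaining conditions.* Our success probability is larger, and their separate sample-size condition for the initialization is not needed. The 2016 theorem does not specify $\lambda_1$ and $\lambda_2$; (4.2) supplies a range.

**Remark 4.6** (rate). Take $K=1$, $R=1/(2\nu^2\tau)$ and the largest steps, so that $\rho$ depends only on $\nu$ and $\tau$. With $s_i\asymp s_i^*$, the limiting error in (4.3) is
$$O_{\nu,\tau}\Big(\sqrt{\big(s_1^*\log(2dm)+s_2^*\log(2m)\big)/n}\Big),$$
once $n$ is a large enough multiple of the numerator. This allows $d\gg n$. For the smallest $\beta$, the initial pair already has an error of this order, so the geometric term matters for coarser starting points.

## 5 Proof of the Main Theory

Let $s=s_1$ in the space of $W$, and $s=s_2$ in the space of $\Omega$. Call a matrix *sparse* if it has at most $2s$ nonzero entries, and define
$$\|M\|_{\rm top}=\max_{|J|\le2s}\|M_J\|_F,\qquad \|M\|_{\rm sp}=\inf\Big\{\sum_j\|M_j\|_F:\ M=\sum_jM_j,\ \text{each }M_j\text{ sparse}\Big\}.$$
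Then $\|M\|_{\rm top}\le\|M\|_F\le\|M\|_{\rm sp}$, with equalities when $M$ is sparse. Moreover,
$$|\langle M,U\rangle|\le\|M\|_{\rm top}\|U\|_{\rm sp},\qquad \|U\|_{\rm sp}\le\|U\|_F+\|U\|_1/\sqrt{2s}. \tag{5.1}$$
The first inequality is Cauchy–Schwarz on each sparse piece of $U$. For the second, cut $U$ into blocks $U_1,U_2,\dots$ of $2s$ entries in decreasing order of magnitude, and sum the bounds $\|U_{j+1}\|_F\le\|U_j\|_1/\sqrt{2s}$.

For a sample of size $N$, write $G=X^\top X/N$. All the randomness enters through
$$P=G-\Sigma_X,\qquad Z=X^\top E/N,\qquad Q=E^\top E/N-\Sigma^*.$$

**Lemma 5.1** (noise). *Let $N\ge\xi$ and $b=C_0\nu\sqrt{\xi/N}$, where $C_0\ge8$ is a large enough absolute constant. With probability at least $1-e^{-\xi}$, for all $U\in\mathbb R^{d\times m}$ and $V\in\mathbb R^{m\times m}$,*
$$\|Z\|_{\rm top}\le b,\qquad \|Z\Omega^*\|_{\rm top}\le b,\qquad \|Q\|_{\rm top}\le b,$$
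$$\|PUV\|_{\rm top}\le\frac b\nu\|U\|_{\rm sp}\|V\|_2,\qquad \|ZV\|_{\rm top}\le b\|V\|_{\rm sp},\qquad \|Z^\top U\|_{\rm top}\le b\|U\|_{\rm sp}.$$

These bounds are uniform in $U$ and $V$, so the iterates may depend on the data in any way. The other two lemmas are deterministic. In both, $\Theta^*$ is a matrix with $s^*<s$ nonzero entries.

**Lemma 5.2** ($\ell_1$ penalties). *Let $F$ be differentiable on an open convex set containing $\Theta^*$, with $\|\nabla F(\Theta^*)\|_{\rm top}\le\beta$. Let $\widehat\Theta$ minimize $F+\beta\sqrt{2/s}\,\|\cdot\|_1$, where some entries in the support of $\Theta^*$ may be left unpenalized. Then $U=\widehat\Theta-\Theta^*$ satisfies*
$$\langle\nabla F(\widehat\Theta)-\nabla F(\Theta^*),U\rangle+\beta\|U\|_{\rm sp}\le6\beta\|U\|_F.$$

**Lemma 5.3** (thresholding). *For every $\Theta$,*
$$\|\mathrm{HT}_s(\Theta)-\Theta^*\|_F\le\big(1+\sqrt{s^*/s}\big)\|\Theta-\Theta^*\|_{\rm top}.$$

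We also use one fact from linear algebra.

$(\ast)$ If $A$ and $B$ are symmetric, the map $U\mapsto AUB$ is self-adjoint, and its eigenvalues are the products $\lambda_i(A)\lambda_j(B)$.

Indeed, the outer products of eigenvectors of $A$ and $B$ form an orthonormal eigenbasis.

*Proof of Theorem 4.3.* Take $C=200C_0$, so that $b=\nu\alpha/200$. Since $\eta_1\le1/\nu$ and $\eta_2\le1/\nu^2$,
$$1-\sqrt\rho\le1-\rho\le\frac1{\nu^2\max\{\tau,\nu^2\}}.$$
Thus (4.1) makes the range (4.2) nonempty, and $2b\le\beta\le R/400$. As $R<1$ and $\rho>3/4$, condition (4.1) also gives $N\ge\xi$ and $s_i>s_i^*$.

With probability at least $1-Ke^{-\xi}\ge1-K/(2dm)$, the bounds of Lemma 5.1 hold for every batch. They then hold for the full sample too, since its $P,Z,Q$ are averages over the batches. We work on this event.

Write $\Delta=W-W^*$ and $D=\Omega-\Omega^*$. From $Y-XW=E-X\Delta$ and $\Sigma^*-\Omega^{-1}=\Sigma^*D\Omega^{-1}$ we obtain
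$$\nabla_Wf=2(G\Delta-Z)\Omega,\qquad \nabla_\Omega f=\Sigma^*D\Omega^{-1}+\big(S(W)-\Sigma^*\big), \tag{5.2}$$
where $S(W)-\Sigma^*=Q-Z^\top\Delta-\Delta^\top Z+\Delta^\top G\Delta$. The last term is positive semidefinite, so its Frobenius norm is at most its trace. Hence
$$\|S(W)-\Sigma^*\|_{\rm top}\le b+2b\|\Delta\|_{\rm sp}+\langle G\Delta,\Delta\rangle. \tag{5.3}$$

**Step 1: initialization.** Let $(W,\Omega)$ be the output of Algorithm 2. The least squares loss has gradient $G\Delta-Z$, and $\|Z\|_{\rm top}\le\beta$. Since $G\succeq0$, Lemma 5.2 gives
$$\langle G\Delta,\Delta\rangle\le6\beta\|\Delta\|_F,\qquad \|\Delta\|_{\rm sp}\le6\|\Delta\|_F.$$
By (5.1), Lemma 5.1 with $V=I$, and (4.2),
$$\langle G\Delta,\Delta\rangle\ge\frac1\tau\|\Delta\|_F^2-b\|\Delta\|_{\rm sp}^2\ge\Big(\frac1\tau-36b\Big)\|\Delta\|_F^2\ge\frac1{2\tau}\|\Delta\|_F^2.$$
Therefore $\|\Delta\|_F\le12\tau\beta\le R/32$.

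Now (5.3) gives $\|S(W)-\Sigma^*\|_{\rm top}\le\beta/2+12\beta\|\Delta\|_F\le\beta$. As $\beta<1/\nu$, the diagonal of $S(W)$ is positive, so $\Omega$ exists. By (5.2), Lemma 5.2 also applies to $F=f(W,\cdot)$. Together with $(\ast)$, it yields
$$\frac{\|D\|_F^2}{\nu(\nu+\|D\|_F)}\le\langle\Sigma^*D\Omega^{-1},D\rangle\le6\beta\|D\|_F.$$
Since $6\beta\nu\le1/2$, we get $\|D\|_F\le12\nu^2\beta\le R/32$.

**Step 2: contraction.** Let $\delta_t$ denote the left side of (4.3). By (4.1),
$$\big(1+\sqrt{s_i^*/s_i}\big)^2\le1+4\sqrt{s_i^*/s_i}\le1/\rho,$$
so the factor in Lemma 5.3 is at most $\rho^{-1/2}\le2$. Any initial pair with errors at most $R/16$ therefore has $\delta_0\le R/8$.

Suppose that $\delta=\delta_t\le R/8$, and let $(W,\Omega)=(W^{(t)},\Omega^{(t)})$. Both $\Delta$ and $D$ are sparse, and $\Omega$ is symmetric with eigenvalues in $[1/(2\nu),2\nu]$. By (5.2), the errors after the gradient steps and before thresholding are
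$$\Delta'=\big[\Delta-2\eta_1\Sigma_X\Delta\Omega^*\big]-2\eta_1\big[\Sigma_X\Delta D+P\Delta\Omega-ZD-Z\Omega^*\big],$$
$$D'=\big[D-\eta_2\Sigma^*D\Omega^{-1}\big]-\eta_2\big[S(W)-\Sigma^*\big].$$

Consider the first bracket in each line. By $(\ast)$, the maps $U\mapsto2\Sigma_XU\Omega^*$ and $U\mapsto\Sigma^*U\Omega^{-1}$ have eigenvalues in $[1/(\nu\tau),2\nu]$ and $[1/(2\nu^2),2\nu^2]$ respectively. For $z\in[\mu,L]$ and $0<\eta\le2/(\mu+L)$ we have $|1-\eta z|\le1-\eta\mu$. So these brackets have Frobenius norms at most
$$\Big(1-\frac{\eta_1}{\nu\tau}\Big)\delta\qquad\text{and}\qquad\Big(1-\frac{\eta_2}{2\nu^2}\Big)\delta.$$

For the second brackets, use Lemma 5.1, (5.3) and $b\le R/800$. Their top norms are at most
$$\delta^2+2b\delta+b\delta+b\le\frac R4\delta+b\qquad\text{and}\qquad b+2b\delta+(1+b)\delta^2\le\frac R2\delta+b.$$

By the definition of $\rho$, both $\|\Delta'\|_{\rm top}$ and $\|D'\|_{\rm top}$ are thus at most $\rho\delta+2b/\nu=\rho\delta+\alpha/100$. Lemma 5.3 gives
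$$\delta_{t+1}\le\sqrt\rho\,\delta_t+\alpha/50.$$
By (4.1) the right side is at most $R/8$, so the induction continues. Summing the geometric series proves (4.3). ∎

## 6 Conclusions

The guarantee of Chen and Gu, with its parameters made consistent, follows from one concentration event and the exact formulas (5.2). The same event controls both initial estimators and all iterations, so the versions with and without resampling have the same proof.

## A Proof of Technical Lemmas in Section 5

### A.1 Proof of Lemma 5.1

*Reduction.* It suffices to prove the first three bounds together with the following two.

- (i) Every submatrix of $P$ with at most $2s_1$ rows and $2s_1$ columns has spectral norm at most $b/\nu$.
- (ii) Every submatrix of $Z$ with at most $2s_1$ rows and $2s_2$ columns has spectral norm at most $b$.

To see this, note that $k$ positions meet at most $k$ rows. If $U$ is sparse and $|J|\le2s_1$, then $(PUV)_J$ involves only a submatrix of $P$ as in (i). Hence $\|(PUV)_J\|_F\le(b/\nu)\|U\|_F\|V\|_2$. In the same way, (ii) bounds $ZV$ and $Z^\top U$ for sparse $V$ and $U$. Summing over sparse decompositions gives the last three bounds of the lemma.

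*Nets.* Choose a $1/4$-net of the unit sphere in each coordinate subspace of $\mathbb R^p$ of dimension $\min\{k,p\}$. By Lemma B.1, at most $(9p)^k$ points are needed in total. We use
$$(p,k)=(d,2s_1),\quad(m,2s_2),\quad(dm,2s_1),\quad(m^2,2s_2),$$
and in each case $(9p)^k\le e^{8\xi}$.

Moving each unit argument of a linear or bilinear form to a nearest net point changes the value by at most half the norm of the form. So each of the five norms to be bounded is at most twice the largest of at most $e^{16\xi}$ variables $|\langle A,M\rangle|$. Here $M$ is one of $P,Z,Z\Omega^*,Q$, and $A$ is deterministic with $\|A\|_F=1$. In (i) and (ii), $A=uv^\top$ for unit vectors $u,v$.

*Tails.* Each $\langle A,M\rangle$ is a mean of $N$ independent centered variables. We bound their norm $\|\zeta\|_{\psi_1}=\inf\{a>0:\mathbb Ee^{|\zeta|/a}\le e\}$. Assumption 4.2 says that $\|\langle v,x\rangle^2\|_{\psi_1}\le\|v\|_2^2$. Write $\epsilon=\Sigma^{*1/2}g$ with $g$ standard normal, so that $\Omega^*\epsilon=\Omega^{*1/2}g$.

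- For $M=P$, the summand is $\langle u,x\rangle\langle v,x\rangle$ minus its mean. The product is bounded in absolute value by $(\langle u,x\rangle^2+\langle v,x\rangle^2)/2$, so the summand has norm at most $2$.
- For $M=Z$ or $Z\Omega^*$, the summand is $\sqrt\nu\,x^\top Bg$ with $\|B\|_F\le1$. The variable $x^\top Bg$ has the law of $\|B^\top x\|_2\,g_1$, whose absolute value is at most $(\|B^\top x\|_2^2+g_1^2)/2$. The first square has norm at most $1$, by summing over the columns of $B$. The second has norm at most $3$. So the summand has norm at most $2\sqrt\nu$.
- For $M=Q$, symmetrizing and diagonalizing shows that the summand has the law of $\nu\zeta$, where $\zeta=\sum_j\mu_j(g_j^2-1)$ and $\sum_j\mu_j^2\le1$. For $|a|\le1/4$ we have $\mathbb Ee^{a(g_1^2-1)}=e^{-a}(1-2a)^{-1/2}\le e^{2a^2}$. Hence $\mathbb Ee^{|\zeta|/4}\le2e^{1/8}<e$, and the summand has norm at most $4\nu$.

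Apply Lemma B.2 with $z=(C_0/8)\sqrt{\xi/N}$, taking $L=4$ for $P$ and $L=4\nu$ otherwise. Then $2Lz$ equals $b/\nu$ and $b$ respectively. Since $N\ge\xi$, we have $N\min\{z,z^2\}\ge C_0\xi/8$. The total failure probability is at most $10\exp(16\xi-cC_0\xi/8)$. As $\xi\ge\log2$, this is at most $e^{-\xi}$ for a large absolute $C_0$. ∎

### A.2 Proof of Lemma 5.2

Let $J$ be the support of $\Theta^*$, and put $\lambda=2\beta/\sqrt{2s}$. First-order optimality along the segment from $\widehat\Theta$ to $\Theta^*$, with convexity of the penalty, bounds $\langle\nabla F(\widehat\Theta),U\rangle$ by the penalty at $\Theta^*$ minus the penalty at $\widehat\Theta$. Thus
$$\begin{aligned}\langle\nabla F(\widehat\Theta),U\rangle&\le\lambda\big(\|U_J\|_1-\|U_{J^c}\|_1\big)=2\lambda\|U_J\|_1-\lambda\|U\|_1\\&\le4\beta\|U\|_F-2\beta\big(\|U\|_{\rm sp}-\|U\|_F\big),\end{aligned}$$
by Cauchy–Schwarz and (5.1). Also by (5.1), $-\langle\nabla F(\Theta^*),U\rangle\le\beta\|U\|_{\rm sp}$. Add the two inequalities. ∎

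### A.3 Proof of Lemma 5.3

If $\Theta$ has fewer than $s$ entries, the claim is immediate. Otherwise $H=\mathrm{HT}_s(\Theta)$ keeps $p\in\{s,s+1\}$ positions. Let $J$ be the union of these positions with the support of $\Theta^*$. Then $|J|=p+q$ with $q\le s^*$, so $|J|\le2s$.

The matrix $\Theta_J-H$ consists of the $q$ entries of $\Theta$ in $J$ that are smallest in magnitude. The matrix $\Theta_J-\Theta^*$ contains $p+q-s^*>q$ entries of $\Theta$ in $J$ unchanged. Comparing mean squares gives
$$\|\Theta_J-H\|_F^2\le\frac q{p+q-s^*}\|\Theta_J-\Theta^*\|_F^2\le\frac{s^*}s\|\Theta_J-\Theta^*\|_F^2,$$
because the fraction increases with $q\le s^*$. The triangle inequality and $\|\Theta_J-\Theta^*\|_F\le\|\Theta-\Theta^*\|_{\rm top}$ finish the proof. ∎

## B Additional Auxiliary Lemmas

**Lemma B.1** (Vershynin, 2010, Lemma 5.2). *The unit sphere of $\mathbb R^k$ contains a $1/4$-net with at most $9^k$ points.*

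**Lemma B.2** (Bernstein's inequality; Vershynin, 2010, Proposition 5.16). *There is an absolute constant $c>0$ such that independent centered variables $\zeta_1,\dots,\zeta_N$ with $\|\zeta_i\|_{\psi_1}\le L$ satisfy*
$$\mathbb P\Big(\Big|\frac1N\sum_{i=1}^N\zeta_i\Big|>Lz\Big)\le2\exp\big(-cN\min\{z,z^2\}\big)\qquad\text{for all }z>0.$$

The usual definitions of the $\psi_1$ norm agree up to absolute factors, which affect only $c$.
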